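\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Null--Space Stability Theorem for Stochastic Gradient Methods in Computed Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse--view Computed Tomography, the sampling errors of a stochastic forward--backward method such as FB--LISA are backprojections. The proximal step moves them into the null space of the forward operator, where the data term cannot damp them. We ask whether they accumulate there. For the nonnegative $\ell_1$ regularizer, and for all separable or polyhedral convex regularizers, they do not: the errors made in the worst short time window bound the distance to the deterministic iterates at all times. With trial steplengths $a_k$ and mini--batch sizes $N_k$, the whole sequence converges almost surely as soon as $a_k\log k/N_k\to0$, even if the minimizer is not unique. This replaces the usual requirement $\sum_k a_k^2/N_k<\infty$, and it is sharp on every nondegenerate instance of the $\ell_1$ model. With isotropic total variation the errors do accumulate, already on a $2\times2$ image.
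\end{abstract}

\noindent\textsc{Keywords}: Forward--backward methods, Sparse--view tomography, Stochastic approximation, Convergence of iterates.

\section{Introduction}
Three--dimensional computed tomography (CT) is expensive enough that iterative methods often use only a few views per update. A recent example is FB--LISA, by Bubba, Morotti, Porta, Ruggiero and Trombini \cite{source}. It combines forward--backward (FB) steps on random mini--batches of views with a line--search, and its limit points are shown to be stationary when the gradient variances are summable.

The method is tested in \cite{source} on a volume of $560^3$ voxels seen from 36 or 72 angles, so the forward operator $A$ has a very large null space. The regularizer does little to control that space. It is the $\ell_1$ norm on the nonnegative orthant, that is, the total mass, and for a mass--preserving projector a single view already determines the mass. Every sampling error is orthogonal to $\ker A$, but thresholding destroys this orthogonality. This suggests the following question. \emph{Do the sampling errors build up in the part of the volume that the scanner cannot see, or does the stochastic method reconstruct nearly the same volume as the deterministic one?}

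Existing analyses allow for such a build--up. For convex problems with several minimizers, the theorems on convergence of stochastic proximal gradient iterates assume $\sum_k a_k^2/N_k<\infty$ or more, where $a_k$ is the steplength and $N_k$ the mini--batch size (see, e.g., \cite{AFM,CP,RVV} and the recent \cite{Mad}). Classical stochastic approximation works under conditions such as $a_k\log k\to0$ \cite{KC,Ben}, but it yields convergence to the solution set and lets the iterates wander along it. Wandering of this kind does occur in over--parameterized learning \cite{LWA}.

We show that it is excluded for a class of regularizers that contains the one of \cite{source}, anisotropic total variation and Huber priors on voxel differences. For this class we prove a null--space estimate that is uniform in time, a comparison with the deterministic iterates, and a sharp condition for convergence of the whole sequence. The last of these is a problem left open in \cite{source}, which we settle for the CT model.

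Our main tool is a Lyapunov function borrowed from the theory of hysteresis and Skorokhod problems on polyhedra \cite{KP,DI,KV}. The closest results on iterative methods are Meshulam's theorem that products of projections onto finitely many affine subspaces are bounded \cite{Mes}, and its extensions to polyhedra \cite{BT} and to summable errors \cite{RC}. A static relative is the uniform boundedness of weighted least--squares projections \cite{FS}. Here the tool is applied to the difference of two proximal gradient trajectories, with regularizers that need not be polyhedral and errors that need not be summable.

Section~\ref{sec:method} fixes the setting and states the main results. Section~\ref{sec:example} shows on a two--view scan that they fail for other regularizers, and Section~\ref{sec:concl} concludes. The main results are proved in Appendix~\ref{sec:app}.

\section{Method}\label{sec:method}

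\subsection{Problem and notation}
Let $A\neq0$ consist of the row blocks $A_1,\dots,A_{n_\theta}$, one for each view, and split the data $b$ accordingly. We minimize $F=f+\R$ over $\mathbb{R}^d$, where
\[
f(x)=\frac12\|Ax-b\|^2=\frac1{n_\theta}\sum_{i=1}^{n_\theta}f_i(x),\qquad f_i(x)=\frac{n_\theta}{2}\|A_ix-b_i\|^2 .
\]
Throughout, $\R$ is proper, closed and convex and attains its minimum, and the set $X^*$ of minimizers of $F$ is nonempty. The model of \cite{source} is
\begin{equation}\label{eq:ct}
\R(x)=\mu\|x\|_1+\iota_{\{x\ge0\}}(x),\qquad\mu>0 .
\end{equation}
We put $L=n_\theta\max_i\|A_i\|^2\ge\|A\|^2$, and $\lambda$ is the smallest positive eigenvalue of $A^TA$.

At iteration $k$, FB--LISA draws a mini--batch $\N_k$ of $N_k$ views uniformly and independently of the past. The draws may be made with or without replacement. With $f_{\N_k}=N_k^{-1}\sum_{i\in\N_k}f_i$, the update is
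\[
x^{(k+1)}=\prox_{\alpha_k\R}\bigl(x^{(k)}-\alpha_k\nabla f_{\N_k}(x^{(k)})\bigr).
\]
Given $\beta\in(0,1)$, the steplength $\alpha_k$ is the first of $a_k,\beta a_k,\beta^2a_k,\dots$ that passes the line--search test of \cite{source}. Since $f_{\N_k}$ is quadratic, this test reads
\begin{equation}\label{eq:ls}
\alpha_k\,\frac{n_\theta}{N_k}\sum_{i\in\N_k}\|A_i(x^{(k+1)}-x^{(k)})\|^2\le\|x^{(k+1)}-x^{(k)}\|^2 .
\end{equation}
Hence $\min\{a_k,\beta/L\}\le\alpha_k\le a_k$, and $\alpha_k=a_k$ if $a_k\le1/L$. The point $x^{(0)}$ and the schedules are deterministic, $N_k$ is nondecreasing, and $a_k>0$ is nonincreasing with $\sum_ka_k=\infty$. In \cite{source}, $a_k$ is constant. The sampling error is
\[
e^{(k)}=\nabla f(x^{(k)})-\nabla f_{\N_k}(x^{(k)})\in\range A^T .
\]

For a finite set $W$ and $\delta\ge0$, let
\[
K_W(u,\delta)=\cone\{w\in W:\langle w,u\rangle\ge-\delta\},
\]
where $\cone$ denotes nonnegative combinations and $\cone\emptyset=\{0\}$.

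\begin{definition}
$\R$ is of \emph{finite type} if there is a finite set $W$ of unit vectors such that
\[
g-\tilde g\in K_W(x-\tilde x,0)\qquad\text{whenever }g\in\partial\R(x),\ \tilde g\in\partial\R(\tilde x).
\]
\end{definition}

Separable functions and polyhedral functions are of finite type. They remain so after adding finitely many terms $\phi(\langle w,x\rangle)$ with $\phi:\mathbb{R}\to\mathbb{R}$ convex (Lemma~\ref{lem:type}). For \eqref{eq:ct}, $W$ consists of the signed coordinate vectors, whatever the value of $\mu$.

\subsection{Null--space stability of FB--LISA}
The first result says that the sinograms of two runs control the volumes.

\begin{theorem}\label{thm:null}
Let $\R$ be of finite type. There is a constant $\kappa$, depending only on $A$ and $W$, with the following property. If
\[
x^{(j+1)}=\prox_{\alpha_j\R}(x^{(j)}-A^Tr^{(j)}),\qquad
\tilde x^{(j+1)}=\prox_{\alpha_j\R}(\tilde x^{(j)}-A^T\tilde r^{(j)})
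\]
for arbitrary $\alpha_j>0$ and arbitrary vectors $r^{(j)},\tilde r^{(j)}$, then for all $k\ge1$
\[
\|x^{(k)}-\tilde x^{(k)}\|\le\|x^{(0)}-\tilde x^{(0)}\|+\kappa\max_{1\le j\le k}\|Ax^{(j)}-A\tilde x^{(j)}\| .
\]
\end{theorem}

The right--hand side contains a maximum over the iterations, where nonexpansiveness would give a sum. The theorem places no restriction on the line--search, the sampling or the form of the data term. For short steps, the deviation can be bounded by the errors alone.

\begin{theorem}\label{thm:track}
Let $\R$ be of finite type, $0<\alpha_k\le1/L$ and $\sum_k\alpha_k=\infty$. For arbitrary $e^{(k)}\in\range A^T$, let
\[
x^{(k+1)}=\prox_{\alpha_k\R}\bigl(x^{(k)}-\alpha_k\nabla f(x^{(k)})+\alpha_ke^{(k)}\bigr).
\]
Let $\tilde x^{(k)}$ be the FB sequence with the same starting point and steplengths and no errors. Define
\[
M_p=\max\Bigl\{\Bigl\|\sum_{j=p}^q\alpha_je^{(j)}\Bigr\|\ :\ q\ge p,\ \sum_{j=p}^q\alpha_j\le\frac2L\Bigr\}.
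\]
There is a constant $C$, depending only on the blocks $A_i$ and on $W$, such that
\begin{equation}\label{eq:track}
\|x^{(k)}-\tilde x^{(k)}\|\le C\max_{p<k}M_p\qquad\text{for all }k\ge1 .
\end{equation}
If $M_p\to0$, and in particular if $e^{(k)}\to0$, then $x^{(k)}$ converges to a point of $X^*$.
\end{theorem}

The condition $M_p\to0$ is that of Kushner and Clark \cite{KC}. Here it gives convergence to a single point. Taking $e^{(k)}=A^T(b'-b)$ in \eqref{eq:track} also shows that the output of $k$ FB steps is Lipschitz in the data, with a constant independent of $k$ (compare the layer--by--layer bounds in \cite{CDP}).

We call an instance of \eqref{eq:ct} \emph{nondegenerate} if every $x^*\in X^*$ has a voxel $l$ with $x^*_l>0$ at which the numbers $\partial_lf_i(x^*)$, $i=1,\dots,n_\theta$, are not all equal. This only excludes the case in which the sampling error vanishes on the whole support of some minimizer.

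\begin{theorem}\label{thm:main}
Let $\R$ be of finite type, and let $x^{(k)}$ be generated by FB--LISA.
\begin{enumerate}
\item[(i)] Suppose $a_0\le1/L$, and let $\tilde x^{(k)}$ be as in Theorem~\ref{thm:track}. For every $K\ge1$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\max_{k\le K}\|x^{(k)}-\tilde x^{(k)}\|\le C'\sqrt{\frac{a_0}{N_0}\log\frac{2K}{\gamma}},
\]
where $C'$ depends only on the problem and on $x^{(0)}$.
\item[(ii)] For any value of $a_0$, the sequence $x^{(k)}$ converges almost surely to a point of $X^*$ if
\begin{equation}\label{eq:thr}
\lim_{k\to\infty}\frac{a_k\log k}{N_k}=0 .
\end{equation}
\item[(iii)] Consider a nondegenerate instance of \eqref{eq:ct}, sampled with replacement. If \eqref{eq:thr} fails, then $x^{(k)}$ converges to a point of $X^*$ with probability zero.
\end{enumerate}
\end{theorem}

With a constant trial steplength, mini--batches of size about $\log^2k$ are therefore enough, whereas $\sum_k1/N_k<\infty$ requires superlinear growth. If memory fixes the mini--batch size, a trial steplength of order $1/\log^2k$ is enough, whereas $\sum_ka_k^2<\infty$ requires $a_k=o(k^{-1/2})$.

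\section{A two--view example}\label{sec:example}
We now show that convexity of $\R$ alone is not sufficient for Theorem~\ref{thm:main}(i) or (ii).

\paragraph{Setup}
Let $x=(x_{ij})$ be a $2\times2$ image. The views $A_1$ and $A_2$ return its row sums and its column sums, so $L=4$. We use the orthonormal coordinates
\[
m=\frac{\sum_{i,j}x_{ij}}2,\quad s=\frac{x_{22}-x_{11}}{\sqrt2},\quad y=\frac{x_{21}-x_{12}}{\sqrt2},\quad z=\frac{x_{12}+x_{21}-x_{11}-x_{22}}2 .
\]
The null space of $A$ is the $z$--axis. Let $b$ be the exact data of $(m,s,y,z)=(20,11,0,0)$. Sampling with replacement gives
\[
f_{\N_k}=2(m-20)^2+(s-11)^2+y^2+2\xi_k(s-11)y,
\]
where $\xi_k$ is the mean of $N_k$ independent random signs. Setting $\xi_k=0$ gives $f$.

\paragraph{Compared regularizers}
The first regularizer is the isotropic total variation obtained by splitting the square into two triangles:
\begin{align*}
\R_1&=\|(x_{21}-x_{11},\,x_{12}-x_{11})\|+\|(x_{22}-x_{12},\,x_{22}-x_{21})\|\\
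&=\sqrt{(s+\sqrt2z)^2+y^2}+\sqrt{(s-\sqrt2z)^2+y^2}.
\end{align*}
The second is $\R_2=2|s|+\sqrt{z^2+y^2}-z$. Both are at least $2s$, and the cases of equality show that the minimizers of $F$ are the points $(20,10,0,z)$, with $|z|\le5\sqrt2$ for $\R_1$ and $z\ge0$ for $\R_2$. We start at the minimizer $x^{(0)}=(20,10,0,3)$, which the deterministic method never leaves.

\begin{proposition}\label{prop:tv}
Let $a_0\le1/L$.
\begin{enumerate}
\item[(a)] For $\R_1$, let $T$ be the first $k$ with $\|x^{(k)}-x^{(0)}\|>1/2$. Then $\E\sum_{k<T}a_k^2/N_k$ is bounded by an absolute constant.
\item[(b)] For $\R_2$, if $\sum_ka_k^2/N_k=\infty$, then $x^{(k)}$ converges to a minimizer with probability zero.
\end{enumerate}
\end{proposition}

For constant $a_k=a$ and $N_k=N$, isotropic total variation thus drives the iterates away within $O(N/a^2)$ steps on average. For a regularizer of finite type, by Theorem~\ref{thm:main}(i), moving this far from an initial minimizer within $K$ steps has probability at most $2Ke^{-cN/a}$, for some $c>0$. Part (b) shows that the usual summability condition cannot be weakened for general convex regularizers.

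\begin{proof}
(a) Write $\alpha=\alpha_k=a_k\le1/4$ and $x^*=x^{(0)}$. Suppose $\|x^{(k)}-x^*\|\le1/2$. The proximal and gradient steps are nonexpansive, and $\|\nabla f_{\N_k}(x^*)-\nabla f(x^*)\|\le2$. Hence $\|x^{(k+1)}-x^*\|\le1$.

On the closed unit ball about $x^*$ we have $z\ge2$ and $s\pm\sqrt2z\ge3$. There $\R_1$ is smooth, $\partial_y\R_1=hy$ with $0\le h\le1$, and
\[
\partial_z\R_1=\sqrt2\int_{s-\sqrt2z}^{s+\sqrt2z}\frac{y^2\,dt}{(t^2+y^2)^{3/2}}\ge cy^2
\]
for some $c>0$. Marking the coordinates of $x^{(k+1)}$ with a plus sign, we get
\[
z_+\le z-c\alpha y_+^2,\qquad(1+\alpha h_+)y_+=(1-2\alpha)y+2\alpha(11-s)\xi_k .
\]
Let $\E_k$ denote expectation given the first $k$ mini--batches. Since $11-s\ge1/2$,
\[
(1+\alpha)^2\,\E_ky_+^2\ge(1-2\alpha)^2y^2+\alpha^2/N_k .
\]
Moreover $(1+\alpha)^2/(1-2\alpha)^2\le(1+6\alpha)^2\le1+21\alpha$, so $(1+21\alpha)\E_ky_+^2\ge y^2+\alpha^2/N_k$. The function $\Psi=21z/c-y^2$ therefore satisfies
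\[
\E_k\Psi(x^{(k+1)})\le\Psi(x^{(k)})-a_k^2/N_k .
\]
It is bounded on the ball, and summing up to time $T$ proves (a).

(b) Since $\R_2$ is nonincreasing in $z$, all iterates have $z\ge3$. On the unit ball about any minimizer $x^*$ with $z\ge3$, we have $\partial_y\R_2=hy$ with $0\le h\le1$, and $\partial_z\R_2\le-cy^2$ with $c=c(x^*)>0$. The argument above, with $\Psi=-21z/c-y^2$, shows that staying within $1/2$ of $x^*$ from a given time on has probability zero. Take the union over all starting times and all rational $z\ge3$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Whether sampling errors accumulate in the null space depends on the regularizer. For regularizers of finite type, the stochastic iterates follow the deterministic ones for an exponentially long time, and they converge under the logarithmic condition \eqref{eq:thr}. For isotropic total variation they can drift away in polynomial time.

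Our constants are worst--case quantities. The bounds we obtain for them are exponential in the dimension, and we do not claim that they are numerically useful for a $560^3$ volume. Estimating them for actual scanning geometries remains open, as does the extension to momentum and to inexact proximal steps.

\appendix
\section{Convergence results}\label{sec:app}

\begin{lemma}\label{lem:type}
Separable and polyhedral proper closed convex functions are of finite type. If $\R$ is of finite type and $\phi:\mathbb{R}\to\mathbb{R}$ is convex, then $\R+\phi(\langle w,\cdot\rangle)$ is of finite type.
\end{lemma}

\begin{proof}
We may normalize the vectors of $W$ at the end. For a separable function, $(g_l-\tilde g_l)(x_l-\tilde x_l)\ge0$ for each $l$, so the signed coordinate vectors work. In the same way, $\{w,-w\}$ works for $\phi(\langle w,\cdot\rangle)$. If one of two summands is finite everywhere, their subdifferentials add, and the union of their sets works for the sum.

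A polyhedral function is a sum $\max_i(\langle c_i,x\rangle+t_i)+\iota_P(x)$ with $P$ a polyhedron. For the maximum, $g-\tilde g$ is a convex combination of vectors $c_i-c_j$, with $i$ active at $x$ and $j$ active at $\tilde x$. For $\iota_P$, it is a nonnegative combination of the outer normals of the constraints active at $x$ and the inner normals of those active at $\tilde x$. All these vectors have a nonnegative inner product with $x-\tilde x$.
\end{proof}

The next lemma adapts a construction used for polyhedral hysteresis operators and Skorokhod maps \cite{KP,DI,KV}. We prove it in the form that we need.

\begin{lemma}\label{lem:lyap}
Let $W$ be a finite subset of the unit ball of an $n$--dimensional Euclidean space. Let $\sigma$ be the least positive distance from an element of $W$ to the span of a subset of $W$, with $\sigma=1$ if there is none. Put $\kappa_W=(1+2/\sigma)^n$. For every $\delta\ge0$ there is a convex function $\Phi$ such that
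\[
\|z\|^2\le\Phi(z)\le\|z\|^2+\kappa_W^2\delta^2,
\]
and $\Phi(z^+)\le\Phi(z)$ whenever $z-z^+\in K_W(z^+,\delta)$.
\end{lemma}

\begin{proof}
For $\delta=0$, take $\Phi=\|\cdot\|^2$. For $\delta>0$, put $\rho_r=\delta((1+2/\sigma)^r-1)$ and
\[
\Phi(z)=\max_S\bigl\{\dist(z,S)^2+\rho_{\dim S}^2\bigr\},
\]
where $S$ runs over the spans of subsets of $W$, including $\{0\}$. Convexity and the two bounds are immediate.

Let $S$ attain the maximum at $z^+$. Put $r=\dim S$ and $\nu=z^+-P_Sz^+$, where $P_S$ is the orthogonal projector onto $S$. Comparing $S$ with $\{0\}$ gives $\|P_Sz^+\|\le\rho_r$.

We claim that $\langle w,\nu\rangle\ge0$ for every $w\in W$ with $\langle w,z^+\rangle\ge-\delta$. This is clear if $w\in S$. Otherwise let $S'=S+\mathbb{R}w$, so that
\[
\dist(z^+,S')^2=\|\nu\|^2-\langle w,\nu\rangle^2/\dist(w,S)^2 .
\]
Comparing $S$ with $S'$ gives
\[
|\langle w,\nu\rangle|\ge\sigma\sqrt{\rho_{r+1}^2-\rho_r^2}\ge\sigma(\rho_{r+1}-\rho_r)=2(\delta+\rho_r).
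\]
On the other hand, $\langle w,\nu\rangle=\langle w,z^+\rangle-\langle w,P_Sz^+\rangle\ge-(\delta+\rho_r)$. The claim follows.

Thus $\langle\nu,z-z^+\rangle\ge0$. The convex function $\dist(\cdot,S)^2$ has gradient $2\nu$ at $z^+$, so
\[
\Phi(z)\ge\dist(z,S)^2+\rho_r^2\ge\|\nu\|^2+2\langle\nu,z-z^+\rangle+\rho_r^2\ge\Phi(z^+).\qedhere
\]
\end{proof}

We use the lemma together with two observations. First, since $W$ lies in the unit ball,
\begin{equation}\label{eq:shift}
K_W(z+v,0)\subseteq K_W(z,\delta)\qquad\text{if }\|v\|\le\delta .
\end{equation}
Second, let $H$ be symmetric with $0\preceq\alpha H\preceq I$, and let $W$ contain an orthonormal eigenbasis of $H$ with both signs. Then
\begin{equation}\label{eq:fwd}
z^+=z-\alpha H(z-c)\quad\Longrightarrow\quad z-z^+\in K_W(z^+-c,0).
\end{equation}
Indeed, in that basis each coordinate of $z-z^+$ and of $z^+-c$ is a nonnegative multiple of the corresponding coordinate of $z-c$.

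\begin{lemma}\label{lem:bdd}
Let $\R$ be of finite type and $a_0\le1/L$. The iterates of FB--LISA lie in a ball that depends only on the problem and on $x^{(0)}$.
\end{lemma}

\begin{proof}
Let $x^\circ$ minimize $\R$, and let $x_i^\circ$ minimize $f_i$. Add to $W$ signed eigenbases of all the Hessians $\nabla^2f_i$, and take $\Phi$ from Lemma~\ref{lem:lyap} with $\delta=\max_i\|x_i^\circ-x^\circ\|$. By \eqref{eq:fwd} and \eqref{eq:shift}, the step $x\mapsto x-\alpha_k\nabla f_i(x)$ does not increase $\Phi(x-x^\circ)$. By convexity of $\Phi$, neither does the mini--batch step, which is an average of such steps. If $x^+=\prox_{\alpha_k\R}(x)$, then $x-x^+\in\alpha_k\partial\R(x^+)\subseteq K_W(x^+-x^\circ,0)$, because $0\in\partial\R(x^\circ)$. Hence $\Phi(x^{(k)}-x^\circ)$ is nonincreasing.
\end{proof}

We now turn to the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Let $P$ be the orthogonal projector onto $\ker A$. Put
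\[
u^{(j)}=x^{(j)}-\tilde x^{(j)},\qquad z^{(j)}=Pu^{(j)},\qquad\delta=\max_{1\le j\le k}\|u^{(j)}-z^{(j)}\| .
\]
Since $PA^T=0$, for each $j<k$ there are $g\in\partial\R(x^{(j+1)})$ and $\tilde g\in\partial\R(\tilde x^{(j+1)})$ with
\[
z^{(j)}-z^{(j+1)}=\alpha_jP(g-\tilde g).
\]
By \eqref{eq:shift}, $g-\tilde g\in K_W(z^{(j+1)},\delta)$. As $\langle Pw,z^{(j+1)}\rangle=\langle w,z^{(j+1)}\rangle$, it follows that $z^{(j)}-z^{(j+1)}\in K_{PW}(z^{(j+1)},\delta)$. Lemma~\ref{lem:lyap}, applied in $\ker A$, gives $\|z^{(k)}\|\le\|z^{(0)}\|+\kappa_{PW}\delta$. Finally, $\|u^{(j)}-z^{(j)}\|\le\|Au^{(j)}\|/\sqrt\lambda$. The theorem holds with $\kappa=(1+\kappa_{PW})/\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Fix $k$, and put $M=\max_{p<k}M_p$ and $H=A^TA$. Without a regularizer, the errors would produce the deviation
\[
v^{(0)}=0,\qquad v^{(j+1)}=(I-\alpha_jH)v^{(j)}+\alpha_je^{(j)}\in\range A^T .
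\]
We first bound this sequence. Split the iterations into consecutive blocks, each having a sum of steplengths in $[1/L,2/L]$. Consider a block $\{p,\dots,p'-1\}$. For $p\le j\le p'$ let $S_j=\sum_{i=p}^{j-1}\alpha_ie^{(i)}$, so that $\|S_j\|\le M_p$. For $j<p'$,
\[
v^{(j+1)}-S_{j+1}=(I-\alpha_jH)(v^{(j)}-S_j)-\alpha_jHS_j .
\]
On $\range A^T$, the matrix $I-\alpha_jH$ has norm at most $1-\alpha_j\lambda$. Since $\|H\|\le L$,
\[
\|v^{(j)}\|\le\|v^{(p)}\|\prod_{i=p}^{j-1}(1-\alpha_i\lambda)+3M_p,\qquad p\le j\le p' .
\]
For $j=p'$ the product is at most $e^{-\lambda/L}$. Induction over the blocks gives
\[
\max_{j\le k}\|v^{(j)}\|\le\delta:=\frac{6M}{1-e^{-\lambda/L}} .
\]

Now let $z^{(j)}=x^{(j)}-\tilde x^{(j)}-v^{(j)}$ and $\hat z^{(j)}=(I-\alpha_jH)z^{(j)}$. Subtracting the three recursions cancels the errors. For suitable $g\in\partial\R(x^{(j+1)})$ and $\tilde g\in\partial\R(\tilde x^{(j+1)})$, we obtain
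\[
\hat z^{(j)}-z^{(j+1)}=\alpha_j(g-\tilde g)\in K_W(z^{(j+1)}+v^{(j+1)},0).
\]
Let $W'$ be the union of $W$ and a signed eigenbasis of $H$, and take $\Phi$ from Lemma~\ref{lem:lyap} for $W'$ and $\delta$. By \eqref{eq:shift} and \eqref{eq:fwd},
\[
\Phi(z^{(j+1)})\le\Phi(\hat z^{(j)})\le\Phi(z^{(j)}),\qquad j<k .
\]
Since $z^{(0)}=0$, we get $\|z^{(k)}\|\le\kappa_{W'}\delta$. This proves \eqref{eq:track} with $C=6(1+\kappa_{W'})/(1-e^{-\lambda/L})$.

For the last assertion, recall that an exact FB sequence satisfies \cite[Theorem 10.16]{Beck}
\[
\|\tilde x^{(j+1)}-x^*\|^2+2\alpha_j\bigl(F(\tilde x^{(j+1)})-\min F\bigr)\le\|\tilde x^{(j)}-x^*\|^2,\qquad x^*\in X^* .
\]
As $\sum_j\alpha_j=\infty$, it has a limit point in $X^*$, and by the same inequality it converges to that point. Let $x_m^*\in X^*$ be the limit of the exact sequence started from $x^{(m)}$ at time $m$. Applying \eqref{eq:track} from time $m$ gives
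\[
\limsup_{k\to\infty}\|x^{(k)}-x_m^*\|\le C\sup_{p\ge m}M_p .
\]
If $M_p\to0$, then $x^{(k)}$ is a Cauchy sequence, and its limit lies in the closed set $X^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $x^*\in X^*$, the inclusion $-\nabla f(x^*)\in\partial\R(x^*)$ gives
\begin{equation}\label{eq:gap}
\tfrac12\|A(x-x^*)\|^2\le F(x)-\min F .
\end{equation}
In particular, $Ax^*$ is the same for all minimizers.

\smallskip\noindent\emph{Part (i).}
Here $\alpha_k=a_k$. By Lemma~\ref{lem:bdd} there is a deterministic $G>0$, independent of the schedules, with $\|\nabla f_i(x^{(k)})-\nabla f_{i'}(x^{(k)})\|\le G$ for all $i,i',k$.

Reveal the draws of $\N_k$ one at a time. Two values of a draw can be coupled so that the completed mini--batches differ in at most one view; without replacement, one transposes the two values. Hence $e^{(k)}$, which has conditional mean zero, is a sum of $N_k$ martingale increments of norm at most $G/N_k$.

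Pinelis' inequality \cite[Theorem 3.5]{Pin} states that a Euclidean martingale $S_n$ with $S_0=0$ and increments of norm at most $c_n$ satisfies $\PP(\sup_n\|S_n\|\ge t)\le2\exp(-t^2/(2\sum_nc_n^2))$. In the window defining $M_p$, we have $\sum_ja_j^2G^2/N_j\le2G^2a_p/(LN_p)$. Therefore
\begin{equation}\label{eq:tail}
\PP(M_p\ge t)\le2\exp\Bigl(-\frac{LN_pt^2}{4G^2a_p}\Bigr).
\end{equation}
A union bound over $p<K$, combined with \eqref{eq:track}, proves (i) with $C'=2CG/\sqrt L$.

\smallskip\noindent\emph{Part (ii), when $a_m\le1/L$ for some $m$.}
Condition on the first $m$ mini--batches. Then \eqref{eq:tail} holds for $p\ge m$, with $G$ depending on $x^{(m)}$. Under \eqref{eq:thr}, its right--hand side is summable in $p$ for every $t>0$. Thus $M_p\to0$ almost surely, and Theorem~\ref{thm:track} applies.

\smallskip\noindent\emph{Part (ii), when $a_k>1/L$ for all $k$.}
Now $\beta/L\le\alpha_k\le a_0$ and $N_k/\log k\to\infty$, so the sampling is with replacement. Write
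\[
f_{\N_k}(x)=\frac12\sum_i\omega_{k,i}\|A_ix-b_i\|^2,\qquad\eta_k=\max_i|\omega_{k,i}-1| .
\]
By Hoeffding's inequality and the Borel--Cantelli lemma, $\eta_k\to0$ almost surely. Fix such a realization and a point $x^*\in X^*$. Put
\[
d^{(k)}=x^{(k+1)}-x^{(k)},\quad\Delta_k=F(x^{(k)})-\min F,\quad U_k=1+\max_{j\le k}\|x^{(j)}-x^*\| .
\]
Then $\|e^{(k)}\|\le c_0\eta_kU_k$. Here and below, the constants $c_i>0$ depend only on the problem, $x^*$, $a_0$ and $\beta$.

Let $k\ge1$ and $\eta_k\le1/3$. The test \eqref{eq:ls} gives $\alpha_k\|Ad^{(k)}\|^2\le\frac32\|d^{(k)}\|^2$. The vector $g=e^{(k)}-\nabla f(x^{(k)})-d^{(k)}/\alpha_k$ belongs to $\partial\R(x^{(k+1)})$. Hence
\[
\Delta_{k+1}-\Delta_k\le\langle\nabla f(x^{(k)})+g,d^{(k)}\rangle+\tfrac12\|Ad^{(k)}\|^2\le\|e^{(k)}\|\|d^{(k)}\|-\frac{\|d^{(k)}\|^2}{4a_0}.
\]
Also $g+\nabla f(x^{(k+1)})\in\partial F(x^{(k+1)})$, so convexity gives
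\[
\Delta_{k+1}\le\bigl((L+L/\beta)\|d^{(k)}\|+\|e^{(k)}\|\bigr)U_{k+1}.
\]
Eliminating $\|d^{(k)}\|$ by Young's inequality, we obtain
\begin{equation}\label{eq:desc}
\Delta_{k+1}\le\Delta_k-c_1\frac{\Delta_{k+1}^2}{U_{k+1}^2}+c_2\eta_k^2U_k^2 .
\end{equation}

We next prove boundedness. By \eqref{eq:desc}, $\Delta_{k+1}\le\max\{\Delta_k,\,c_3\eta_kU_{k+1}^2\}$. Choose $m\ge1$ so large that $\eta=\sup_{j\ge m}\eta_j$ satisfies $\eta\le1/3$ and $\kappa\sqrt{2c_3\eta}\le1/2$. Then $\Delta_j\le\Delta_m+c_3\eta U_k^2$ for $m\le j\le k$. The constant sequence $x^*$ has the form required in Theorem~\ref{thm:null}, with $\tilde r^{(j)}=\alpha_j(Ax^*-b)$. That theorem, applied from time $m$, and \eqref{eq:gap} give
\[
U_k\le U_m+\kappa\max_{m\le j\le k}\sqrt{2\Delta_j}\le U_m+\kappa\sqrt{2\Delta_m}+\tfrac12U_k .
\]
Thus $U=\sup_kU_k$ is finite.

Fix $\rho>0$. By \eqref{eq:desc}, for large $k$ the inequality $\Delta_{k+1}>\rho$ implies $\Delta_{k+1}\le\Delta_k-c_1\rho^2/(2U^2)$. So $\Delta_k$ eventually enters $[0,\rho]$ and stays there. Hence $\Delta_k\to0$, and the iterates have a limit point $\bar x\in X^*$. Theorem~\ref{thm:null} with the constant sequence $\bar x$ gives, for every $n$,
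\[
\sup_{k\ge n}\|x^{(k)}-\bar x\|\le\|x^{(n)}-\bar x\|+\kappa\sup_{j>n}\sqrt{2\Delta_j}.
\]
The right--hand side tends to zero along a subsequence. Therefore $x^{(k)}\to\bar x$.

\smallskip\noindent\emph{Part (iii).}
Let $l$ be a voxel provided by nondegeneracy for some $x^*\in X^*$, and put $Y(i)=\partial_lf_i(x^*)+\mu$. The function $Y$ is nonconstant, and it has mean zero by optimality. It depends only on $l$, because $Ax^*$ is unique. Let $\zeta_k$ be its average over $\N_k$.

Put $\hat a_k=\min\{a_k,1/L\}$. Split the iterations into consecutive deterministic blocks $I$ with $\sum_{k\in I}\hat a_k\in[1/L,2/L]$. The variables $Z_I=\sum_{k\in I}\hat a_k\zeta_k$ are independent.

Suppose that $x^{(k)}$ converges to a minimizer whose $l$th entry is positive. For large $k$ that entry is not clipped, so
\[
x^{(k)}_l-x^{(k+1)}_l=\alpha_k\bigl(\zeta_k+o(1)\bigr).
\]
This implies $Z_I\to0$. Indeed, if $a_k\le1/L$ eventually, then $\alpha_k=\hat a_k$ eventually and we sum over the block. Otherwise $\alpha_k\ge\beta/L$, and $\zeta_k\to0$. There are finitely many voxels, so it remains to show that $\PP(Z_I\to0)=0$.

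Since \eqref{eq:thr} fails, there is $c>0$ with $\hat a_K/N_K\ge c/\log K$ for infinitely many $K$. Fix such a $K$. By monotonicity, $\hat a_k/N_k\ge c/\log K$ for all $k\le K$. Hence $\{0,\dots,K\}$ contains at least $cLK/(2\log K)-1$ complete blocks, and each involves at most $2\log K/(cL)$ draws.

Let $B=\max_i|Y(i)|$ and $\vartheta=\min\{1,cL/4\}$. Let $\mathbb{Q}$ be the law under which the draws of one such block are independent and take the value $i$ with probability $(1+\vartheta Y(i)/B)/n_\theta$. Then
\[
\frac{d\mathbb{Q}}{d\PP}\le\exp\Bigl(\frac{2\vartheta\log K}{cL}\Bigr)\le\sqrt K .
\]
Under $\mathbb{Q}$, the mean of $Y$ is a number $\epsilon>0$ that does not depend on $K$. Thus $Z_I$ has mean at least $\epsilon/L$ under $\mathbb{Q}$, while $Z_I\le2B/L$. It follows that $\mathbb{Q}(Z_I\ge\epsilon/(2L))\ge\epsilon/(4B)$, and so
\[
\sum_I\PP\Bigl(Z_I\ge\frac{\epsilon}{2L}\Bigr)\ge\Bigl(\frac{cLK}{2\log K}-1\Bigr)\frac{\epsilon}{4B\sqrt K}.
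\]
As $K$ can be arbitrarily large, the series diverges. By the second Borel--Cantelli lemma, almost surely $Z_I\ge\epsilon/(2L)$ for infinitely many blocks.
\end{proof}

\end{document}
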